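# Over-Alignment at Every Depth: An Exact Theory of Feature Learning Strength in Many-Class Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep classifiers trained to a fixed risk generalize best at an intermediate feature learning strength (FLS). The existing explanation is an upper bound on the error of two-layer binary classifiers. We compute the test error itself, at every depth, for linear networks trained with softmax cross-entropy from Gaussian initialization on Gaussian mixtures with many classes. The key finding is that with many classes, gradient flow fits the training set without ever leaving its initial alignment phase. The trained network is therefore an explicit spectral filter of the class means, and the FLS sets the sharpness of the filter.

As the FLS grows, test accuracy can rise from 0% to 100% and fall back to 0%, while training accuracy stays at 100%. The fall depends sharply on depth. The signal-to-noise ratio decays logarithmically in the FLS at depth two, polynomially at depths three to five, and exponentially at depth six. From depth seven on, it vanishes at a finite FLS. We also prove how the optimal FLS scales with width, sample size and number of classes.

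## 1. Introduction

The scale of a network's output determines how far its features must move before it fits the data. The inverse of this scale is the *feature learning strength* (FLS). Small FLS gives kernel learning (Chizat et al., 2019), and large FLS is often expected to generalize better (Woodworth et al., 2020). Yeom, Ha and Lee (2026) found instead that the test accuracy of deep image classifiers peaks at an intermediate FLS. They attributed the decline beyond the peak to *over-alignment*, and reported that the peak moves predictably with width and sample size.

Their theory leaves three gaps. It bounds the error only from above, so it does not show that the error ever increases with the FLS. It treats two layers and two classes, whereas the experiments use deep networks and up to a hundred classes. Finally, its scaling law comes from optimizing the bound and need not describe the true optimum.

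**Contribution.** We address these gaps for deep linear networks through the following questions.

> **Q1.** What is the test error of a deep multiclass network, stopped at a target risk, as a function of its FLS?
>
> **Q2.** How do depth, width and sample size change this curve and its optimum?

For **Q1**, we show that when the number of classes is large, training up to the target risk is a time change of a single flow that does not depend on the FLS. The FLS only selects the point on this flow at which training ends (Theorem 4.2). We solve the flow and obtain the exact exponent of the test error, uniformly from the kernel regime to the rich regime (Theorem 4.3).

For **Q2**, we prove that over-alignment occurs at every depth, compute its rate, and identify a transition after depth six (Theorem 4.4). We give a moment condition under which feature learning beats the kernel predictor (Proposition 4.5). We then derive the scaling of the true minimizer of the test error (Theorem 4.7).

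**Notation.** For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. We write $\mathbf e_k$ for the standard basis and $W_{j:i}=W_j\cdots W_i$, with an empty product equal to the identity. If $M=\sum_j s_ju_jv_j^\top$ is a singular value decomposition and $\psi$ is odd, then $\psi(M)=\sum_j\psi(s_j)u_jv_j^\top$. The relation $\asymp$ means equality up to positive constant factors, and "w.h.p." means with probability tending to one. For random quantities, $o(\cdot)$ is meant in probability.

## 2. Related Work

**FLS and generalization.** Geiger et al. (2020), Agarwala et al. (2023) and Atanasov et al. (2025) study the effect of output scale, and Masarczyk et al. (2025) link softmax temperature to low-rank representations. The harm done by a large random initial function is well known (Mehta et al., 2021). Petrini et al. (2022) show that the rich limit can lose to the kernel limit in regression. Moroshko et al. (2020) analyze how scale and target risk interact in binary diagonal networks. We compute the curve between the two regimes for multiclass networks of any depth.

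**Alignment and deep linear dynamics.** Near a small initialization, a network follows the gradient of its correlation with the labels (Maennel et al., 2018; Min et al., 2024; Kumar and Haupt, 2025). This resembles a power method (Stöger and Soltanolkotabi, 2021). Mode-wise dynamics of linear networks go back to Saxe et al. (2014), and Chizat et al. (2024) construct their infinite-width limit.

For the square loss, Martin et al. (2026) solve two-layer dynamics in high dimension. Gusev et al. (2026) derive the two-layer filter $\sinh(2\tau s)$ and show that its concentration on the top modes causes a *temporary* drop in training accuracy. In our setting the filter survives to the end of training and harms only test accuracy.

For cross-entropy, the closest work is by Garrod et al. (2026). They establish a low-rank bias of depth for orthogonal inputs, using a Hadamard initialization for the dynamics, and suggest that this bias may hurt generalization. We prove and quantify such harm for random data and random initialization.

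**Multiclass asymptotics.** Sharp error formulas exist for convex estimators with a fixed number of classes (Thrampoulidis et al., 2020; Loureiro et al., 2021). Wu and Sahai (2023) give sharp thresholds for minimum-norm interpolation with many classes. Our comparison of per-sample losses is related to the loss-ratio bound of Chatterji and Long (2021). We need the ratios to tend to one, and we also need the softmax to stay uniform over the incorrect classes.

## 3. Problem Formulation

### 3.1 Preliminaries: The two phases

Training at large FLS is usually divided into two phases. In *phase 1*, the gradient of the loss with respect to the logits is nearly constant, and the weights align with dominant directions of the data. In *phase 2*, this gradient adapts to the samples that remain poorly fitted. We will see that with many classes the target risk is reached before phase 2 begins.

### 3.2 Formulation

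**Network.** Fix a depth $L\ge2$. For $K$ classes and inputs in $\mathbb R^d$, let
$$f(x)=c\,Wx,\qquad W=W_L\cdots W_1 .$$
All hidden layers have width $h$, and all weights are initially independent $\mathcal N(0,1/h)$. The parameters $\theta=(W_1,\dots,W_L)$ follow gradient flow on
$$\hat L(\theta)=-\frac1n\sum_{i=1}^n\log\operatorname{softmax}(f(x_i))_{y_i}.$$
Training stops at $t_\eta=\inf\{t:\hat L\le\eta\}$.

**Feature learning strength.** We define the FLS as
$$\gamma=\frac{\log K}{c},$$
since $\log K$ is the logit needed to outvote $K-1$ competitors. Up to a rescaling of time, a network with no multiplier and $\mathcal N(0,\alpha^2)$ weights corresponds to $c=(\alpha^2h)^{L/2}$.

**Data model.** The class means are independent, and each class has $m$ training samples, so $n=mK$:
$$\mu_k\sim\mathcal N(0,\kappa\Sigma/d),\qquad x\mid y\sim\mathcal N(\mu_y,\Lambda/d).$$
The matrices $\Sigma$ and $\Lambda$ are diagonal. The coordinates form a fixed finite number of *bands*, each occupying a positive limiting fraction. On band $a$, the diagonal entries are constants $\sigma_a\ge0$ and $\lambda_a>0$, and some $\sigma_a$ is positive.

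**Assumption 3.1 (Many classes).** The integer $m\ge1$ is fixed and $\eta\in(0,1]$. As $K\to\infty$,
$$\frac Kd\to\phi\in(0,\infty),\qquad \omega:=\sqrt{\frac dh}\to0,\qquad \log\frac1\eta=o(\log K),$$
$$\kappa\to\kappa_\infty\in[0,\infty),\qquad \frac{\kappa^2d}{2\log K}\to\rho\in(0,\infty].$$

The ratio $h/d$ may diverge arbitrarily slowly. The case $\rho<\infty$ is the critical signal level, at which the FLS decides whether the network classifies at all.

### 3.3 Key definitions

**Definition 3.2 (Test error).** For a fresh sample with uniform label, and the network at time $t_\eta$,
$$\mathcal E(\gamma)=\Pr\big(f_y(x)\le\max_{k\ne y}f_k(x)\ \big|\ \text{training set},\ \theta(0)\big).$$

This averages over the unknown means. By Markov's inequality, if $\mathcal E$ tends to $0$ or $1$, so does the error for the realized means.

Let $\hat\mu_k$ be the empirical class means and $\bar\mu$ their average. Let $M\in\mathbb R^{K\times d}$ have rows $\hat\mu_k-\bar\mu$.

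**Definition 3.3 (Alignment flow).** Let $V(\theta,\Gamma)$ have blocks $W_{L:l+1}^\top\,\Gamma\,W_{l-1:1}^\top$. The alignment flow is the solution of
$$\frac{d\theta^*}{d\tau}=V(\theta^*,M),\qquad\theta^*(0)=\theta(0).$$
We write $W^*(\tau)$ for its end-to-end matrix.

This flow is gradient ascent on $\operatorname{tr}(WM^\top)$. It involves neither $\gamma$ nor $\eta$.

Finally, set
$$B=\kappa\Sigma+\Lambda/m,\qquad A=\Sigma B^{-1},\qquad\Omega=\Lambda+\kappa\Sigma-\kappa^2\Sigma^2B^{-1}.$$
Then $\hat\mu_k\sim\mathcal N(0,B/d)$. By Gaussian conditioning on the training set, a test point of class $y$ has law
$$\mathcal N(\kappa A\hat\mu_y,\ \Omega/d).\tag{1}$$

For a diagonal matrix $T$, write $\langle T\rangle=\lim\operatorname{tr}T/d$. For $T\in\{I,A,\Omega\}$, define the measure $\nu_T$ by
$$\tfrac1K\operatorname{tr}\big[T\,g\big((M^\top M)^{1/2}\big)\big]\to\int g\,d\nu_T\qquad\text{for all continuous }g.$$
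These are deterministic measures of Marchenko–Pastur type (Fact B.3). Put $\nu=\nu_I$, and let $s_+$ be the right endpoint of its support.

## 4. Theoretical Analysis

We first solve the alignment flow, then show that training follows it, and then compute the test error. The proofs are in the Appendix.

### 4.1 Solving phase 1

**Lemma 4.1.** There is an odd power series $\psi(u)=\sum_k\psi_ku^k$, depending only on $L$, with $\psi_k\ge0$, $\psi_1=L$ and $\psi_3>0$. Let $u_L$ be its radius of convergence.

(a) If $L=2$, then $\psi(u)=\sinh2u$. If $L\ge3$, then $u_L<\infty$, and with $\beta=L/(L-2)$,
$$\psi(u)\asymp(u_L-u)^{-\beta},\qquad\psi'(u)\asymp(u_L-u)^{-\beta-1}\qquad\text{as }u\uparrow u_L .$$

(b) Fix $\tau_1<\tau_c:=u_L/s_+$. W.h.p. the alignment flow exists on $[0,\tau_1]$, with all layer norms bounded by a constant, and
$$\sup_{\tau\le\tau_1}\Big\|\frac d{d\tau}\big(W^*(\tau)-\psi(\tau M)\big)\Big\|=o(1).$$

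The flow thus applies the filter $s\mapsto\psi(\tau s)$ to the singular values of $M$. The limiting average training margin, before multiplication by $c$, is
$$G(\tau)=\int s\,\psi(\tau s)\,d\nu(s).$$
It increases from $0$ to $\gamma_c:=G(\tau_c-)\in(0,\infty]$. For $\gamma<\gamma_c$, put $\tau_\gamma=G^{-1}(\gamma)$.

### 4.2 Phase 2 never begins

Fix any constants $\xi>0$ and $\bar\gamma\in(0,\gamma_c)$, and consider the range
$$\mathcal I=[\omega/\xi,\ \bar\gamma].$$
It extends from the kernel scaling $\gamma\asymp\sqrt{d/h}$ to the mean-field scaling $\gamma\asymp1$.

**Theorem 4.2 (The trained network).** W.h.p., for all $\gamma\in\mathcal I$ simultaneously, $t_\eta$ is finite and every training point is classified correctly at that time. Uniformly on $\mathcal I$,
$$\big\|W(t_\eta)-W(0)-\psi(\tau_\gamma M)\big\|=o(\gamma).$$

The reason is that cross-entropy responds to the *entries* of the logit matrix. With many classes, a very uneven spectrum is compatible with all correct logits being nearly equal and all incorrect logits being nearly zero. The loss gradient then shrinks without changing direction, so nothing corrects the uneven spectrum.

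### 4.3 Over-alignment vs. over-fitting

Define the signal-to-noise ratio
$$\mathcal S_h(\gamma)=\frac{\big(\int s\,\psi(\tau_\gamma s)\,d\nu_A\big)^2}{\int\psi(\tau_\gamma s)^2\,d\nu_\Omega+\langle\Omega\rangle\,d/h}\tag{2}$$
and the continuous, strictly increasing function
$$J(R)=\begin{cases}-(1-\sqrt R)^2,&0\le R\le1,\\ (\sqrt R-1)^2,&1\le R\le4,\\ R/2-1,&R\ge4.\end{cases}$$
The function $J$ is the classical exponent for orthogonal signals in Gaussian noise (Gallager, 1968).

**Theorem 4.3 (Test error).** Uniformly in $\gamma\in\mathcal I$,
$$\frac1{\log K}\log\frac{1-\mathcal E(\gamma)}{\mathcal E(\gamma)}=J\big(\rho\,\mathcal S_h(\gamma)\big)+o(1)\qquad\text{if }\rho<\infty,$$
$$\log\mathcal E(\gamma)=-(1+o(1))\,\frac{\kappa^2d}4\,\mathcal S_h(\gamma)\qquad\text{if }\rho=\infty.$$

In particular, test accuracy jumps from $0$ to $1$ at $\rho\mathcal S_h=1$. As $\mathcal S_h\to0$, its exponent approaches that of random guessing.

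Let $\mathcal S(\gamma)$ denote (2) without the term in $d/h$. It extends continuously to $\gamma=0$, with the kernel value $\mathcal S(0)=\langle\Sigma\rangle^2/\langle\Omega B\rangle$.

**Theorem 4.4 (The two ends and the critical depth).**

(a) *Over-fitting.* As $K\to\infty$,
$$\mathcal S_h(\omega/\xi)\to\frac{\langle\Sigma\rangle^2}{\langle\Omega B\rangle+\xi^2\langle\Omega\rangle\langle B\rangle^2},$$
which vanishes as $\xi\to\infty$.

(b) *Over-alignment.* The value $\gamma_c$ is finite if and only if $L\ge7$. At every depth, $\mathcal S(\gamma)\to0$ as $\gamma\uparrow\gamma_c$, at least at the rate below. The rate is exact if every $\sigma_a$ is positive.

| Depth $L$ | $2$ | $3$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|---|---|
| $\mathcal S(\gamma)$ | $(\log\gamma)^{-3/2}$ | $\gamma^{-1}$ | $\gamma^{-3}$ | $\gamma^{-9}$ | $e^{-\Theta(\gamma)}$ | $(\gamma_c-\gamma)^{\frac{L+6}{L-6}}$ |

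**Over-alignment.** A larger FLS forces the flow to run longer, which concentrates the filter on the top singular directions of $M$. A small fraction of the directions suffices to separate the training set, but it carries only a small fraction of the test signal.

**The critical depth.** The spectral density vanishes like a square root at $s_+$, while the filter blows up with exponent $L/(L-2)$. The margin $G$ therefore stays finite at blow-up exactly when $L/(L-2)<3/2$, that is, when $L>6$. The same type of integrability condition causes condensation in the spherical spin glass (Kosterlitz et al., 1976). At depth two the effect is only logarithmic, so a two-layer analysis greatly understates it.

The next result compares the optimum with the infinite-width kernel predictor, which has no initialization noise.

**Proposition 4.5 (When feature learning helps).** The following hold at every depth.

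(a) We have $\max\mathcal S>\mathcal S(0)$ whenever
$$\frac{\langle\Sigma B\rangle}{\langle\Sigma\rangle}>\frac{\langle\Omega B^2\rangle}{\langle\Omega B\rangle}.\tag{3}$$

(b) If $\Sigma$ and $\Lambda$ are multiples of the identity, then $\mathcal S(\gamma)<\mathcal S(0)$ for all $\gamma\in(0,\gamma_c)$.

(c) The ratio $\max\mathcal S/\mathcal S(0)$ is unbounded over data models with $\kappa_\infty=0$.

Condition (3) holds if the limit of $B$ is not scalar and the signal lies in the bands where it is largest. One example is isotropic noise with $\kappa_\infty>0$ and $\Sigma$ a proper projection. Another is a weak signal in the top band of anisotropic noise.

**Corollary 4.6 (Emergence of an optimal FLS).** Suppose that $\rho<\infty$ and $\rho\max\mathcal S>1$. Then test accuracy tends to

- $0$ at $\gamma=\omega/\xi$, for every sufficiently large fixed $\xi$;
- $1$ at some fixed $\gamma\in(0,\gamma_c)$;
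- $0$ at every fixed $\gamma\in(\gamma_1,\gamma_c)$, for some $\gamma_1<\gamma_c$.

W.h.p. each of these networks has training risk $\eta$ and no training errors. If also $\rho\mathcal S(0)<1$, then accuracy tends to $0$ along every sequence $\gamma\to0$ in $\mathcal I$.

### 4.4 Transferring the optimal FLS

Choose $\bar\gamma$ larger than every maximizer of $\mathcal S$, which Theorem 4.4 allows. Let $\hat\gamma\in\mathcal I$ minimize the actual test error. More generally, $\hat\gamma$ may be any point whose odds $(1-\mathcal E)/\mathcal E$ are at least half their supremum over $\mathcal I$.

**Theorem 4.7 (Transfer).** The distance from $\hat\gamma$ to $\arg\max\mathcal S$ tends to $0$ in probability. This set depends on neither $h$ nor $\eta$. Moreover:

(a) Under (3), the set is a compact subset of $(0,\gamma_c)$.

(b) If $\Sigma$ and $\Lambda$ are multiples of the identity, then $\hat\gamma\to0$ and $\hat\gamma/\omega\to\infty$ in probability.

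(c) If $\kappa_\infty=0$, the curves for different sample sizes satisfy $\mathcal S^{(m)}(\gamma)=m\,\mathcal S^{(1)}(\sqrt m\,\gamma)$.

Under (3), the optimum therefore transfers across widths in the mean-field parametrization, in the sense of Yang et al. (2021). For isotropic data it follows neither the mean-field nor the kernel scaling.

For weak signals satisfying (3), let $\gamma_\star$ maximize $\mathcal S^{(1)}$. An asymptotically optimal initialization scale is then
$$\alpha_\star^L=\frac{\sqrt m\,\log K}{\gamma_\star\,h^{L/2}}.$$
Here $\alpha^L$ is the output multiplier for unit-variance weights. At $L=2$, this gives the $h^{-1}$ dependence proposed by Yeom et al. (2026). They also propose an $n^{-2}$ dependence, whereas in our model the multiplier grows as $n^{1/2}$ at fixed $K$. The sample-size exponent is thus not universal.

## 5. Conclusion

With many classes, a deep linear classifier reaches its target risk while still in the alignment phase, and its FLS acts as the running time of that phase. This yields the exact exponent of the test error, a proof that both weak and strong feature learning fail, and a transfer law for the optimum. It also shows that depth turns over-alignment from a logarithmic effect into a collapse at finite FLS.

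**Limitation and future direction.** Our networks are linear, so the results do not contain the ReLU setting of Yeom et al. (2026). The statements are asymptotic, and convergence may be slow because the natural scale is $\log K$. Optimality is proved within $\mathcal I$. We do not treat $\gamma$ growing with $K$, or $\gamma\ge\gamma_c$ when $L\ge7$. In the latter case we expect a few modes to become large enough to start phase 2, and describing that regime is open.

## Appendix A. Proofs in Section 4

Constants may depend on the fixed parameters of the model and on $\xi,\bar\gamma,\tau_1$. They do not depend on $K,h,\gamma$ or $\eta$.

### A.1 Proof of Lemma 4.1

Direct differentiation along the alignment flow gives
$$\frac d{d\tau}\big(W_{l+1}^\top W_{l+1}-W_lW_l^\top\big)=0,\qquad\frac d{d\tau}W_1^\top W_1=W^\top M+M^\top W.\tag{4}$$

**Construction of $\psi$.** Take the Hilbert space $\mathcal H$, unit vector $\mathsf v$, operators $Q_l$ and moments $\varphi$ of Fact B.2. Consider the network with scalar input and output, hidden space $\mathcal H\oplus\mathcal H$, and initial layers
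$$W_1=(\mathsf v,0),\qquad W_l=Q_l\oplus Q_l\quad(1<l<L),\qquad W_L^\top=(0,\mathsf v).$$
Run the alignment flow with $M=1$, and let $\psi(u)$ be the end-to-end scalar at time $u$. The flow is a polynomial ODE in a Banach space, so it is real analytic on its maximal interval $[0,u_L)$. For $L=2$ it reads $\dot W_1=W_2^\top$ and $\dot W_2=W_1^\top$, which gives $\psi(u)=\sinh2u$.

**Taylor coefficients.** For any network, the $k$-th Taylor coefficient of $W^*$ at $0$ is a finite linear combination of words in $M$, the initial layers and their transposes. The weights of this combination are nonnegative and depend only on $L$ and $k$. Each word contains exactly $k$ factors $M$ or $M^\top$.

Cut a word at every point where it passes through the input or output space. Each piece is $M$, $M^\top$, or one of
$$W_1^\top PW_1,\qquad W_LPW_L^\top,\qquad W_LPW_1,\qquad W_1^\top PW_L^\top,$$
where $P$ is a possibly empty word in the initial middle layers and their transposes.

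In the Hilbert space model, the first two pieces equal $\varphi(P)\ge0$ and the last two vanish. In the Gaussian network, Facts B.1 and B.2 show that the first two are $\varphi(P)I+o(1)$ and the last two are $o(1)$ in spectral norm. In a word that avoids the last two types, the factors $M$ and $M^\top$ alternate, beginning and ending with $M$.

Hence $\psi$ is odd and $\psi_k\ge0$. Moreover,
$$\text{each Taylor coefficient of }W^*(\tau)-\psi(\tau M)\text{ at }0\text{ has norm }o(1).\tag{5}$$

In the Hilbert space model,
$$\psi'=\sum_{l=1}^L\|W_{L:l+1}\|^2\,\|W_{l-1:1}\|^2.\tag{6}$$
Each term equals $1$ at time zero, so $\psi_1=L$. The coefficient of $u^2$ in (6) is a sum of nonnegative words. With $P=W_{L-1:2}(0)$, one of them is
$$\|P\dot W_1(0)\|^2=\varphi\big((PP^\top)^2\big)\ge\varphi(PP^\top)^2=1.$$
Thus $\psi_3>0$.

**Growth.** Let $N=\|W_1\|^2=\|W_L\|^2$, so that $N(0)=1$ and $N'=2\psi$. By (4), $\|W_l\|^2\le N+C$ for all $l$.

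We have $N\to\infty$ as $u\uparrow u_L$. If $u_L<\infty$, this holds because a bounded solution could be continued. If $u_L=\infty$, it holds because $\psi$ is nondecreasing by (6) and $\psi'(0)>0$.

Identity (4) also gives
$$W_{l-1}^\top(W_l^\top W_l)^jW_{l-1}=(W_{l-1}^\top W_{l-1})^{j+1}+O(N^j).$$
Iterating yields $\|W_{l:1}\|^2=N^l(1+O(1/N))$. Symmetrically, $\|W_{L:l+1}\|^2=N^{L-l}(1+O(1/N))$. Therefore $\psi\sim N^{L/2}$ and $\psi'\sim LN^{L-1}$.

For $L\ge3$, it follows that $(N^{1-L/2})'\to-(L-2)$. So $u_L<\infty$ and $N\asymp(u_L-u)^{-2/(L-2)}$, which proves (a). By Pringsheim's theorem, a series with nonnegative coefficients is singular at its radius of convergence. That radius is therefore $u_L$.

**From coefficients to trajectories.** Return to the Gaussian network. Stop the flow at $\tau'$, the smaller of $\tau_1$ and the first time at which $\|W^*\|=\psi(\tau_1s_+)+1$. By (4), all layer norms stay bounded by a constant until then. In particular the flow cannot blow up earlier.

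Picard iteration over $\mathbb C$ extends the flow holomorphically, with a constant bound, to the $r$-neighborhood of $[0,\tau']$, for a constant $r>0$. Decrease $r$ so that $\tau_1+r<\tau_c$. Since $\|M\|\to s_+$, the function $D(\tau)=W^*(\tau)-\psi(\tau M)$ is then w.h.p. holomorphic and uniformly bounded on that neighborhood.

Every subsequence in $K$ has a further subsequence along which the preceding bounds and all the limits (5) hold almost surely. Fix an outcome, choose arbitrary unit vectors $a_K,b_K$, and pass to a subsequence along which $\tau'$ converges. By Montel's theorem, the functions $a_K^\top Db_K$ form a normal family near the limiting interval. By (5), each limit has zero Taylor series and so vanishes.

Thus $\|D\|$ and $\|D'\|$ are uniformly $o(1)$ on $[0,\tau']$. In particular $\|W^*(\tau')\|\le\psi(\tau_1s_+)+o(1)$, so $\tau'=\tau_1$ w.h.p. This proves (b). ∎

### A.2 Logits along the alignment flow

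Fix $\tau_1<\tau_c$ with $G(\tau_1)>\bar\gamma$. On $[0,\tau_1]$ we have $G'\asymp1$, so $\tau_\gamma\asymp\gamma$ on $\mathcal I$. Set
$$b(\tau)=\tfrac1K\operatorname{tr}\big(W^*(\tau)M^\top\big),\qquad\epsilon_K=\sqrt{\log K/K}.$$

**Lemma A.1.** W.h.p., uniformly in $\tau\le\tau_1$ and $i\le n$,
$$\|W^*x_i-b\,\mathbf e_{y_i}\|_\infty\le C(\tau+\omega)\epsilon_K,\tag{7}$$
$$b=G+o(\tau+\omega),\qquad b'\ge1/C.\tag{8}$$
In addition, uniformly over the entries,
$$W^*AM^\top=\Big(\int s\,\psi(\tau s)\,d\nu_A\Big)I+o(\tau+\omega),\tag{9}$$
$$W^*\Omega W^{*\top}=\Big(\int\psi(\tau s)^2d\nu_\Omega+\omega^2\langle\Omega\rangle\Big)I+o\big((\tau+\omega)^2\big).\tag{10}$$

*Proof.* **Entries.** Write $W^*(\tau)=W(0)+\tau U(\tau)$. Work on the event that $\|M\|$, $\|W(0)\|/\omega$ and the layer norms on $[0,\tau_1]$ are bounded by a large constant. This event holds w.h.p., and on it $U$ is bounded and Lipschitz.

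Let $O$ be orthogonal with $O\mathbf 1=\mathbf 1$. The map $(M,W_L(0))\mapsto(OM,OW_L(0))$ preserves the joint law of $(M,\theta(0))$ and preserves our event. It multiplies each of $W(0)/\omega$, $U(\tau)$ and $M$ on the left by $O$.

For any two of these three matrices $P,Q$, and any $T\in\{I,A,\Omega\}$, Lemma B.4 therefore applies to $PTQ^\top$ times the indicator of the event. Take a union bound over $K$ equally spaced times and use Lipschitz continuity. This gives, entrywise and for all $\tau$,
$$PTQ^\top=\tfrac1K\operatorname{tr}(PTQ^\top)\,I+O(\epsilon_K).\tag{11}$$
The matrix $W^*(\tau)/(\tau+\omega)$ is a convex combination of $W(0)/\omega$ and $U(\tau)$, so it may also serve as $P$ or $Q$.

Write $x_i=M^\top\mathbf e_{y_i}+\zeta_i$, where $\zeta_i=\bar\mu+x_i-\hat\mu_{y_i}$. The vector $\zeta_i$ is centered Gaussian, has covariance at most $CI/d$, and is independent of $(M,\theta(0))$. Gaussian tails and the same time grid give $\|W^*\zeta_i\|_\infty\le C(\tau+\omega)\epsilon_K$. Together with (11), this proves (7).

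**Traces.** Lemma 4.1 gives $W^*=W(0)+\psi(\tau M)+o(\tau)$. The entries of $W(0)$ are centered and uncorrelated, with variance $1/h$. So for $Q$ of bounded norm and independent of $\theta(0)$, the trace $\frac1K\operatorname{tr}(W(0)Q^\top)$ has variance at most $C/(Kh)$. It is therefore $o(\omega)$.

Put $H=W_{L-1:1}(0)$. Facts B.1 and B.2 give $H^\top H=I+o(1)$. Given $H$, the quantity $\frac1K\operatorname{tr}(W(0)\Omega W(0)^\top)$ is an average of $K$ independent quadratic forms. Each has mean $\operatorname{tr}(\Omega H^\top H)/h$ and relative variance at most $2$. The average is thus $(1+o(1))\,\omega^2\langle\Omega\rangle$.

The remaining traces converge by the definition of $\nu_T$. All these limits are uniform in $\tau$, because $\psi(\tau M)/\tau$ is Lipschitz in $\tau$. This proves (9), (10) and the first part of (8). Finally, Lemma 4.1(b) and $\psi'\ge L$ give $b'\ge L\langle B\rangle-o(1)$. ∎

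### A.3 Proof of Theorem 4.2

The argument is deterministic on the events of Lemma 4.1, Lemma A.1 and Fact B.1, none of which depends on $\gamma$. Fix $\gamma\in\mathcal I$. For large $K$ we have $c\ge1$, and always $c\,\omega\le\xi\log K$.

**Step 1: A reference loss.** A sample with logits exactly $cb(\tau)\mathbf e_y$ would have loss and incorrect-class probability
$$\bar\ell=\log\big(1+(K-1)e^{-cb}\big),\qquad\bar g=1-e^{-\bar\ell}=\frac{K-1}{K-1+e^{cb}}.$$
By (8), $\bar\ell$ is strictly decreasing, $\bar\ell(0)\to\infty$, and $\bar\ell(\tau_1)\le K^{-1/C}<\eta/2$. Let $\tau_2$ solve $\bar\ell(\tau_2)=\eta/2$. On $[0,\tau_2]$ we have $\bar g\ge\eta/4$.

If $\bar\ell(\tau)\in[\eta/2,2\eta]$, then $cb(\tau)=(1+o(1))\log K$. By (8) and $G'\asymp1$, this implies
$$\tau=\tau_\gamma+o(\gamma).\tag{12}$$
In particular, $\tau_2\le C\gamma$ and $c\tau_2\le C\log K$.

**Step 2: A change of time.** The actual gradient flow exists for all time, because its loss is smooth and nonnegative. Reparametrize it by
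$$\frac{d\tau}{dt}=\frac{c\,\bar g(\tau)}{K-1},\qquad\tau(0)=0.$$
This clock reaches $\tau_2$ in finite time.

For the actual network, let $g_i$ be the total softmax probability of the incorrect classes at $x_i$. Let $q_i$ be the softmax distribution conditioned on those classes, and let $\bar q_i$ be uniform on them. Then
$$\frac{d\theta}{d\tau}=V(\theta,\Gamma),\qquad\Gamma=\frac{K-1}n\sum_i\frac{g_i}{\bar g}(\mathbf e_{y_i}-q_i)x_i^\top.$$
Since $\mathbf e_{y_i}-\bar q_i=\frac K{K-1}(\mathbf e_{y_i}-\mathbf 1/K)$, we also have
$$M=\frac{K-1}n\sum_i(\mathbf e_{y_i}-\bar q_i)x_i^\top.$$
The matrix with columns $\mathbf e_{y_i}-\bar q_i$ has norm at most $2\sqrt m$, and the data matrix has bounded norm. Hence
$$\|\Gamma-M\|\le C\max_i\Big|\frac{g_i}{\bar g}-1\Big|+C\max_i\frac{g_i}{\bar g}\cdot\Big(\sum_i\|q_i-\bar q_i\|^2\Big)^{1/2}.\tag{13}$$

**Step 3: Sensitivity of the softmax.** Let $\delta(\tau)=\max_l\|W_l-W_l^*\|$. Consider times $\tau\le\tau_2$ before $c\delta$ first reaches $1$. Put $\Delta_i=cWx_i-cb\,\mathbf e_{y_i}$ and $\varepsilon=\epsilon_K\log K$. By (7),
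$$\|\Delta_i\|_\infty\le C(\varepsilon+c\delta),\qquad\|\Delta_i\|_2\le C(\sqrt K\varepsilon+c\delta).$$
In particular $\|\Delta_i\|_\infty\le C$.

Write $g_i=(1+e^{w_i})^{-1}$ and $\bar g=(1+e^{\bar w})^{-1}$. These log-odds satisfy $|w_i-\bar w|\le2\|\Delta_i\|_\infty$, so $g_i/\bar g\le C$. The identity $\bar g/g_i-1=(1-\bar g)(e^{w_i-\bar w}-1)$ then gives
$$|g_i/\bar g-1|\le C(1-\bar g)(\varepsilon+c\delta).$$

On vectors with bounded entries, the softmax over $K-1$ classes has a Jacobian of norm at most $C/K$. So $\|q_i-\bar q_i\|\le C\|\Delta_i\|_2/K$. Substituting both bounds into (13) yields
$$\|\Gamma-M\|\le C\varepsilon+C\big(1-\bar g+K^{-1/2}\big)c\,\delta.$$

**Step 4: Stability.** On bounded sets, $V$ is Lipschitz in spectral norm with a dimension-free constant. Therefore
$$\delta(\tau)\le C\varepsilon\tau+C\int_0^\tau\big[1+c(1-\bar g)+cK^{-1/2}\big]\,\delta .$$
The factor $c$ is large, but $c(1-\bar g)$ has a small integral. Indeed, $\frac d{d\tau}\log(1/\bar g)=cb'(1-\bar g)$ and $b'\ge1/C$, so
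$$\int_0^{\tau_2}c(1-\bar g)\,d\tau\le C\log(4/\eta)=o(\log K).$$
Grönwall's inequality now gives
$$\delta\le C\varepsilon\tau_2K^{o(1)}\le\gamma K^{-1/2+o(1)}.$$
Thus $c\delta\to0$. It never reaches $1$, and the bound holds on all of $[0,\tau_2]$.

**Step 5: Stopping.** We have shown that $\max_i\|\Delta_i\|_\infty\to0$. The logarithm of $w\mapsto\log(1+e^{-w})$ is $1$-Lipschitz, so $\hat L=(1+o(1))\bar\ell$ on $[0,\tau_2]$.

Training therefore stops before $\tau_2$, at a time to which (12) applies. At that time each correct logit is $(1+o(1))\log K$ and each incorrect logit is $o(1)$. Moreover,
$$\|W(t_\eta)-W^*(\tau_\gamma)\|=o(\gamma).\tag{14}$$
Integrating Lemma 4.1(b) completes the proof. ∎

### A.4 Proof of Theorem 4.3

Let $\hat W=W(t_\eta)/\gamma$. By (9), (10) and (14), we have entrywise
$$\hat WAM^\top=aI+o(1),\qquad\hat W\Omega\hat W^\top=vI+o(1),$$
where $a,v\asymp1$ uniformly on $\mathcal I$ and $a^2/v=\mathcal S_h(\gamma)$. Also $\hat\mu_y=M^\top\mathbf e_y+\bar\mu$, with $\|\bar\mu\|=o(1)$.

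Fix the test label $y$. By (1), the $K-1$ differences $(\hat Wx)_y-(\hat Wx)_k$ are jointly Gaussian. Uniformly in all indices, their means are $\kappa(a+o(1))$, their variances are $(2v+o(1))/d$, and their correlations are $\frac12+o(1)$. Each mean is therefore $(1+o(1))z$ standard deviations, where
$$z^2=\kappa^2d\,\mathcal S_h/2.$$

**The case $\rho=\infty$.** Here $z^2/\log K\to\infty$. The error lies between one Gaussian tail at $(1+o(1))z$ and $K$ such tails. Hence $\log\mathcal E=-(1+o(1))z^2/2$.

**The case $\rho<\infty$.** Let $N_0,\dots,N_{K-1}$ be independent standard Gaussians. By Fact B.5, the accuracy lies between two probabilities of the form
$$\Pr\Big(\sqrt r\,N_0+\sqrt{1-r}\,\max_{k\ge1}N_k<(1+o(1))z\Big),\qquad r=\tfrac12+o(1).$$
Put $X=N_0/\sqrt{2\log K}$ and $Y=\max_{k\ge1}N_k/\sqrt{2\log K}$. The event becomes
$$Z:=\sqrt{2r}\,X+\sqrt{2-2r}\,Y<\sqrt{\rho\mathcal S_h}+o(1).$$

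By Gaussian tail estimates, $(X,Y)$ satisfies a large deviation principle at speed $\log K$. Its good rate function is $x^2+y^2-1$ for $y\ge1$, and infinite for $y<1$. The coefficients of $Z$ tend to $1$, so $Z$ has rate function
$$I(u)=\min_{y\ge1}\big[(u-y)^2+y^2-1\big]=\begin{cases}(u-1)^2,&u\le2,\\u^2/2-1,&u\ge2.\end{cases}$$
Hence
$$\Pr(Z<u)=K^{-I(\min(u,1))+o(1)},\qquad\Pr(Z\ge u)=K^{-I(\max(u,1))+o(1)}.$$
These estimates are locally uniform in $u$, because the probabilities are monotone and $I$ is continuous. Taking their ratio at $u=\sqrt{\rho\mathcal S_h}$ gives $J(\rho\mathcal S_h)$. ∎

### A.5 Proof of Theorem 4.4

As $\tau\to0$, we have $\psi(\tau s)=L\tau s\,(1+O(\tau^2))$. By Fact B.3 and $AB=\Sigma$,
$$\gamma\sim L\tau\langle B\rangle,\qquad\int s\psi\,d\nu_A\sim L\tau\langle\Sigma\rangle,\qquad\int\psi^2d\nu_\Omega\sim L^2\tau^2\langle\Omega B\rangle.$$
This gives (a) and the value of $\mathcal S(0)$.

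For (b), the bounds on the diagonal matrices $A$ and $\Omega$ imply $\nu_A\le C\nu$ and $\nu_\Omega\asymp\nu$. If all $\sigma_a>0$, then also $\nu_A\asymp\nu$. With $F(\tau)=\int\psi(\tau s)^2d\nu$, we obtain $\mathcal S\le CG^2/F$. The reverse bound holds up to a constant when all $\sigma_a>0$.

If $L=2$, the edge estimate in Fact B.3 gives $G\asymp e^{2\tau s_+}\tau^{-3/2}$ and $F\asymp e^{4\tau s_+}\tau^{-3/2}$. So $G^2/F\asymp\tau^{-3/2}\asymp(\log\gamma)^{-3/2}$.

If $L\ge3$, put $\delta=\tau_c-\tau$. Near the edge, $u_L-\tau s\asymp\delta+s_+-s$. Integrating the edge estimate by parts gives
$$\int(\delta+s_+-s)^{-q}\,d\nu\asymp\begin{cases}\delta^{3/2-q},&q>3/2,\\ \log(1/\delta),&q=3/2,\\1,&0<q<3/2.\end{cases}$$
By Lemma 4.1(a), the cases $q=2\beta$ and $q=\beta+1$ yield $F\asymp\delta^{3/2-2\beta}$ and $G'\asymp\delta^{1/2-\beta}$. The case $q=\beta$ determines $G$:

- For $L=3,4,5$, we have $\beta>3/2$. Then $\gamma\asymp\delta^{3/2-\beta}$ and $G^2/F\asymp\delta^{3/2}\asymp\gamma^{-3(L-2)/(6-L)}$.
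- For $L=6$, we have $\beta=3/2$. Then $\gamma\asymp\log(1/\delta)$ and $G^2/F\asymp\gamma^2\delta^{3/2}=e^{-\Theta(\gamma)}$.
- For $L\ge7$, we have $\beta<3/2$. Then $\gamma_c<\infty$, $\gamma_c-\gamma\asymp\delta^{3/2-\beta}$ and $G^2/F\asymp\delta^{2\beta-3/2}$. The ratio of these exponents is $(L+6)/(L-6)$. ∎

### A.6 Proof of Proposition 4.5

(a) Expand $\psi$ to third order and use the moments in Fact B.3:
$$\log\frac{\mathcal S(G(\tau))}{\mathcal S(0)}=\frac{2\psi_3\phi}L\left[\frac{\langle\Sigma B\rangle}{\langle\Sigma\rangle}-\frac{\langle\Omega B^2\rangle}{\langle\Omega B\rangle}\right]\tau^2+O(\tau^4).$$
Under (3), this is positive for small $\tau$.

(b) In the isotropic case,
$$\frac{\mathcal S(\gamma)}{\mathcal S(0)}=\frac{\big(\int s\psi\,d\nu\big)^2}{\int s^2d\nu\,\int\psi^2d\nu}.$$
By the Cauchy–Schwarz inequality this is at most $1$. The inequality is strict, because $\psi(u)/u$ is strictly increasing and $\nu$ has infinitely many positive points in its support.

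(c) Take $m=1$ and $\kappa_\infty=0$. Use two bands with $(\sigma,\lambda)=(1,2)$ and $(0,1)$, and with fractions $p$ and $1-p$. Then $\mathcal S(0)=p^2/(1+3p)$.

For $\phi\ge1$, Gaussian covariance concentration gives $\|M^\top M/\phi-B\|\le C\phi^{-1/2}$ w.h.p., with an absolute constant $C$. Fix $0<u<u_L/\sqrt2$, set $\tau=u/\sqrt\phi$, and let $\phi\to\infty$. Then
$$\mathcal S(G(\tau))\to\frac{p^2\,\psi(\sqrt2u)^2/2}{2p\,\psi(\sqrt2u)^2+(1-p)\psi(u)^2}.$$
As $\sqrt2u\uparrow u_L$, this tends to $p/4$. The ratio $\max\mathcal S/\mathcal S(0)$ can therefore exceed $1/(4p)$, for any $p\in(0,1)$. ∎

### A.7 Proofs of Corollary 4.6 and Theorem 4.7

We have $\mathcal S_h\le\mathcal S$, and $\mathcal S_h(\gamma)\to\mathcal S(\gamma)$ for each fixed $\gamma>0$. Corollary 4.6 now follows from Theorems 4.2–4.4 and the continuity of $\mathcal S$.

The same facts give $\sup_{\mathcal I}\mathcal S_h\to\max\mathcal S$. Theorem 4.3 is uniform and $J$ is strictly increasing, so $\mathcal S_h(\hat\gamma)\to\max\mathcal S$. Hence $\mathcal S(\hat\gamma)\to\max\mathcal S$, and compactness of $[0,\bar\gamma]$ gives the first claim of Theorem 4.7.

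Part (a) follows from Proposition 4.5(a) and Theorem 4.4(b). For (b), Proposition 4.5(b) gives $\hat\gamma\to0$. The expansions in A.5 then show that $\mathcal S_h(\hat\gamma)\to\mathcal S(0)$ forces $\omega/\hat\gamma\to0$.

For (c), the limiting matrices are $B=\Lambda/m$, $A=m\Sigma\Lambda^{-1}$ and $\Omega=\Lambda$. The limiting singular values of $M$ thus scale as $m^{-1/2}$, so
$$G^{(m)}(\tau)=m^{-1/2}G^{(1)}(\tau/\sqrt m).$$
At corresponding times, the numerator of $\mathcal S$ is multiplied by $m$ and the denominator is unchanged. ∎

## Appendix B. Technical Lemmata and Known Results

**Fact B.1 (Gaussian matrices).** W.h.p. the data matrix and all initial layers have bounded spectral norm. Let $P$ be an $h\times h$ matrix of bounded norm, independent of $W_1(0)$ and $W_L(0)$. Then at initialization, w.h.p.,
$$\Big\|W_1^\top PW_1-\frac{\operatorname{tr}P}hI\Big\|+\Big\|W_LPW_L^\top-\frac{\operatorname{tr}P}hI\Big\|+\|W_LPW_1\|\le C\omega .$$
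This is the Hanson–Wright inequality combined with a union bound over nets of the unit spheres in $\mathbb R^d$ and $\mathbb R^K$ (Vershynin, 2018, Chapters 4 and 6).

**Fact B.2 (Circular limit; Voiculescu, 1991; Mingo and Speicher, 2017).** For each word $P$ in $W_2(0),\dots,W_{L-1}(0)$ and their transposes, $\operatorname{tr}P/h$ converges in probability to a nonnegative integer $\varphi(P)$. If $P$ is a product of distinct layers, then $\varphi(P^\top P)=\varphi(PP^\top)=1$.

There are bounded operators $Q_2,\dots,Q_{L-1}$ on a real Hilbert space $\mathcal H$, and a unit vector $\mathsf v$, such that $\langle\mathsf v,P(Q)\mathsf v\rangle=\varphi(P)$ for every word. One may take the full Fock space and its vacuum, with each $Q_l$ the sum of a creation and an annihilation operator on distinct generators.

**Fact B.3 (Sample covariance matrices).** The matrix $M^\top M$ is Wishart, with $K-1$ degrees of freedom and covariance $B/d$. The measures $\nu_T$ exist by the asymptotic freeness of white Wishart matrices and deterministic matrices (Mingo and Speicher, 2017). Wick's formula gives
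$$\int s^2d\nu_T=\langle TB\rangle,\qquad\int s^4d\nu_T=\phi\langle TB^2\rangle+\langle TB\rangle\langle B\rangle .$$
Since $B$ has finitely many eigenvalues, each of positive limiting proportion, $\|M\|\to s_+$ (Bai and Silverstein, 1998). The density of $\nu$ vanishes like a square root at $s_+$ (Silverstein and Choi, 1995), so
$$\nu([s_+-x,s_+])\asymp x^{3/2}\qquad\text{as }x\downarrow0.$$

**Lemma B.4.** Let $Z$ be a random $K\times K$ matrix with $\|Z\|\le C$. Suppose that $OZO^\top$ has the law of $Z$ for every orthogonal $O$ fixing $\mathbf 1$. Then, with probability at least $1-K^{-3}$,
$$\max_{k,l}\Big|\Big(Z-\frac{\operatorname{tr}Z}KI\Big)_{kl}\Big|\le C'\sqrt{\log K/K}.$$

*Proof.* Replace $Z$ by $OZO^\top$, where $O$ is independent and Haar distributed on the copy of $SO(K-1)$ that fixes $\mathbf 1$. Condition on $Z$.

The mean of $OZO^\top$ commutes with this group. For $K\ge4$ it therefore equals $aI+b\mathbf 1\mathbf 1^\top/K$, with $|b|\le2C$ and $a=(\operatorname{tr}Z-b)/K$. Each entry of $OZO^\top$ is $2C$-Lipschitz in $O$ for the Frobenius norm. By concentration on $SO(K-1)$ (Meckes, 2019, Chapter 5), each entry is sub-Gaussian with variance proxy $O(1/K)$. A union bound over the entries finishes the proof. ∎

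**Fact B.5 (Slepian's inequality; Vershynin, 2018, Chapter 7).** For a centered Gaussian vector $N$ with unit variances, $\Pr(\max_kN_k<t)$ does not decrease when the correlations are increased entrywise.
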